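# Return-Variance Weighting for Horizon-Free Gaussian Process Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Heteroscedastic Gaussian Process Q-learning (HGPQ) gives each Bellman target its own noise variance, which is the best choice for a single regression. We ask whether it remains a good choice when $T$ regressions are chained, and we answer for on-policy evaluation without Bellman completeness. For any choice of target variances, a Riccati-type Bellman equation bounds the noise in the value estimate, for every kernel and sample size. The bound is exact in the worst case, already for the Matérn-5/2 kernel in one dimension.

Relative to regression on the observed returns, one noise level per time step multiplies the variance by $(1+o(1))\sqrt{T/2}$ in the worst case. The exact one-step variances multiply it by $\Theta(C^T/T)$, where $C=(1+\varrho)^2/4\varrho$ and $\varrho>1$ is the ratio of the largest to the smallest of them. Variances proportional to the variance of the *remaining return* never increase it, and no other choice has this property. With them, the mean squared error is at most a horizon-free multiple of the posterior variance.

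## 1 Introduction

A batch experiment consists of many control steps, and only a few hundred such experiments can be afforded. One reason to learn values instead of dynamics in this setting is that the errors of a learned model compound over the horizon. Values are also learned by a chain of fits, however, in which each regression supplies the targets of the one before it.

Bloor et al. (2026) make each link of this chain as accurate as possible. Their method, HGPQ, fits one Gaussian process (GP) per time step and gives each target the variance of its own noise, so that the learning rate is the Kalman gain. Their optimality result concerns one update. Their convergence theorem assumes Bellman completeness and holds for any bounded variances fixed at collection, so it does not say which variances are good for the chain.

We ask what the target variances do to the errors that pass through a regression. To exclude other causes of instability, we evaluate a fixed policy from its own episodes and compare with Monte Carlo regression, which fits the observed returns. In one least-squares regression whose noise variances differ by a factor of at most $\varrho$, inverse-variance weights improve on equal weights by at most the Kantorovich constant $C_\varrho:=(1+\varrho)^2/4\varrho$ (see Bloomfield and Watson, 1975). We find that in a chain they can lose this same factor at every time step. Our contributions are:

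- **Method.** Return-variance weighting, whose noise never exceeds that of Monte Carlo regression, for any kernel, process and number of episodes. An explicit floor makes it robust to estimated variances.
- **Theory.** A finite-sample error bound for every choice of target variances, with a converse that identifies the exact worst case.
- **Results.** The worst-case amplification is one for return variances, about $\sqrt{T/2}$ for one noise level per time step, and of order $C_\varrho^T/T$ for the variances that HGPQ estimates.

**Related work.** Min et al. (2021) prove the benefit of inverse one-step variances for policy evaluation in linear MDPs, which are complete. The nonparametric bounds of Wang et al. (2024) also assume completeness and are polynomial in $T$. Without completeness, on-policy projections are stable (Tsitsiklis and Van Roy, 1997), and emphatic or occupancy weights restore stability off policy (Sutton et al., 2016; van der Laan and Kallus, 2025). Chelu et al. (2022) point out that arbitrary weights can make on-policy learning diverge, and Perdomo et al. (2022) show that unstable backups have exponentially large variance. We show that the statistically correct weights cause this, and we determine the rate.

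Bootstrapping is known to be no worse than Monte Carlo for tables (Grünewälder and Obermayer, 2011; Cheikhi and Russo, 2023; Pan and Schölkopf, 2026). We obtain the comparison for arbitrary features and finite samples. The asymptotically optimal estimators of Ueno et al. (2011) need conditional means of the next features, whereas we change only the noise variances.

Writing fitted evaluation as a reweighting of rewards is standard (Duan et al., 2020). Closest to our use of it, Li and Jiang (2026) construct such weights recursively and show that they can grow exponentially without completeness. Our converse follows the lossless S-procedure (Megretski and Treil, 1993) and performance estimation (Drori and Teboulle, 2014). It reaches Matérn kernels through their flat limit (Barthelmé et al., 2023).

## 2 Problem setting and Gaussian processes

**Evaluation of a policy.** Under a fixed policy, the state–input pairs $z_0,\dots,z_{T-1}\in\mathcal Z$ form a Markov chain: given the past, the law of $(r_t,z_{t+1})$ depends only on $t$ and $z_t$. Rewards are square integrable, and a terminal reward is counted in $r_{T-1}$. Let $P_tf(z):=\mathbb E[f(z_{t+1})\mid z_t=z]$.

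Let $Q_t(z)$ and $U_t(z)$ be the mean and variance of $\sum_{s\ge t}r_s$ given $z_t=z$, with $Q_T=U_T=0$. We call $U_t$ the *return variance*. The Bellman noise $\eta_t:=r_t+Q_{t+1}(z_{t+1})-Q_t(z_t)$ has conditional mean zero, and its conditional variance $v_t(z_t)$ is the *one-step variance*. By the law of total variance (Sobel, 1982),
$$U_t=v_t+P_tU_{t+1}.\tag{1}$$
The data are $n$ independent episodes $(z_{t,i},r_{t,i})$ with arbitrary fixed initial pairs. Conditions on functions are needed only at pairs that can be visited.

**The backward pass.** Fix a kernel $\kappa$ with reproducing kernel Hilbert space norm $\|\cdot\|_\kappa$, and target variances $\lambda_t:\mathcal Z\to(0,\infty)$. Write $K_t:=[\kappa(z_{t,i},z_{t,j})]_{ij}$, $\boldsymbol\kappa_t(z):=(\kappa(z_{t,i},z))_i$ and $\Lambda_t:=\operatorname{diag}(\lambda_t(z_{t,i}))$. Starting from $\mu_T=0$, the backward pass computes
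$$y_{t,i}=r_{t,i}+\mu_{t+1}(z_{t+1,i}),\qquad \mu_t(z)=\boldsymbol\kappa_t(z)^\top(K_t+\Lambda_t)^{-1}\mathbf y_t.\tag{2}$$
The posterior variance at time step zero is $\sigma_0^2(z):=\kappa(z,z)-\boldsymbol\kappa_0(z)^\top(K_0+\Lambda_0)^{-1}\boldsymbol\kappa_0(z)$.

With a single input, (2) is the backward pass of HGPQ with a fixed kernel and no clipping. HGPQ aims to set $\lambda_t$ to the conditional variance of the target. This is $v_t$ when $\mu_{t+1}=Q_{t+1}$, and also whenever the transitions are deterministic. *Monte Carlo regression* is the fit at $t=0$ with the observed returns in place of $\mathbf y_0$.

For $w\in\mathbb R^n$ we write $\|w\|_{f_t}^2:=\sum_if_t(z_{t,i})w_i^2$ and $\|w\|_{K_t}^2:=w^\top K_tw$. A *smooth stationary kernel* is a kernel $k(x-x')$ on $[-1,1]$ with $k\in C^2$ and $k''(0)<0$. The Matérn-5/2 and squared-exponential kernels are examples.

## 3 Return-variance weighting

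### 3.1 Weights on the rewards

Fix a query pair $z$. Unrolling (2) gives $\mu_0(z)=\sum_tw_t^\top\mathbf r_t$, where
$$w_0=(K_0+\Lambda_0)^{-1}\boldsymbol\kappa_0(z),\qquad w_t=(K_t+\Lambda_t)^{-1}K_t\,w_{t-1}.\tag{3}$$
With $\mathbf q_t:=(Q_t(z_{t,i}))_i$ we have $\mathbf r_t=\boldsymbol\eta_t+\mathbf q_t-\mathbf q_{t+1}$, so
$$\mu_0(z)-Q_0(z)=\underbrace{w_0^\top\mathbf q_0-Q_0(z)}_{\text{smoothing bias }b_0}+\underbrace{\sum_{t\ge1}(w_t-w_{t-1})^\top\mathbf q_t}_{\text{bootstrap bias }b}+\underbrace{\sum_{t\ge0}w_t^\top\boldsymbol\eta_t}_{\text{noise }N}.\tag{4}$$

The weights run forwards in time, so $w_t$ depends only on pairs up to time step $t$. Hence $N$ is a martingale sum, and $\mathbb EN^2=\sum_t\mathbb E\|w_t\|^2_{v_t}$ whenever this is finite. Monte Carlo regression keeps $w_t=w_0$. It has the same $b_0$, no bootstrap bias, and noise variance $\|w_0\|^2_{U_0}$. When this is positive, we call
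$$\Gamma:=\mathbb EN^2/\|w_0\|_{U_0}^2$$
the *amplification*. All our lower bounds have $Q_t\equiv0$, so in them $N$ is the whole error.

### 3.2 A Bellman equation for the variances

The regression at time step $t$ moves weight towards episodes with small $\lambda_t$. That weight is handed on to later time steps, where the same episodes may be noisy. The following recursion accounts for the whole cost of a move.

**Definition (Certificate).** A *certificate* for $(\lambda_t)$ consists of numbers $a_1,\dots,a_{T-1}>0$ and functions $W_t:\mathcal Z\to[0,\infty)$ such that $W_{T-1}\ge v_{T-1}$ and, for $t\ge1$ and $\ell_t:=\lambda_t/a_t$,
$$W_t<2\ell_t,\qquad W_{t-1}\ge v_{t-1}+P_{t-1}\Psi(\ell_t,W_t),\tag{5}$$
where
$$\Psi(\ell,W):=\frac{\ell^2}{2\ell-W}=W+\frac{(\ell-W)^2}{2\ell-W}.$$

This is equation (1) with a penalty for the mismatch between $\ell_t$ and $W_t$. The penalty vanishes when $\lambda_t$ is proportional to $U_t$.

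### 3.3 Algorithm

> **Algorithm 1 (Return-variance weighting).**
> **Input:** estimates $\hat U_t$ from separate episodes, with $|\hat U_t-U_t|\le\varepsilon$.
> 1. Set the floor $f_t=\varepsilon\big(1+\sqrt{2(T-1-t)}\big)$ and $\ell_t=\max\{\hat U_t,\varepsilon\}+f_t$.
> 2. Set $\lambda_t=\ell_t/T$ for $t\ge1$, and $\lambda_0=\ell_0+\varepsilon$.
> 3. Run the backward pass (2) and return $\mu_0$ and $\sigma_0^2$.

We allow $\varepsilon=0$ if every $U_t$ is positive. The factor $1/T$ limits the total shrinkage of the intermediate regressions. To report a later $Q_t$, refit its targets with the variances $\ell_t+\varepsilon$.

## 4 Amplification over the horizon

The first theorem needs neither completeness nor coverage. All proofs are in Appendix A.

**Theorem 1 (Error bound).** *Every certificate gives $\mathbb EN^2\le\|w_0\|^2_{W_0}$. If also $\|Q_t\|_\kappa\le B$ for all $t$ and $\lambda_0\ge W_0$, then*
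$$\mathbb E\big(\mu_0(z)-Q_0(z)\big)^2\le\Big(1+B^2+\frac{B^2}{2}\sum_{t\ge1}a_t\Big)\sigma_0^2(z).$$

For the converse we fix the variances that an episode can meet and let everything else vary. A *profile* is a finite set of types $j$, each with sequences $v_{t,j}\ge0$ and $\lambda_{t,j}>0$, such that $\max_jv_{T-1,j}>0$. An *instance* of the profile consists of a kernel, a query, a process with deterministic transitions and initial pairs. Each episode $i$ must meet the one-step and target variances of some type $j(i)$.

**Theorem 2 (Exact worst case).** *Fix a profile, numbers $\Gamma_j\ge0$ and a smooth stationary kernel $k$. The following are equivalent.*

1. *There are $a_t>0$ such that, with $\ell_{t,j}:=\lambda_{t,j}/a_t$, the recursion*
$$W_{T-1,j}=v_{T-1,j},\qquad W_{t-1,j}=v_{t-1,j}+\Psi(\ell_{t,j},W_{t,j})$$
*satisfies $W_{t,j}<2\ell_{t,j}$ for $t\ge1$ and $W_{0,j}\le\Gamma_j$, for every $j$.*
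2. *Every instance satisfies $\mathbb EN^2\le\sum_i\Gamma_{j(i)}w_{0,i}^2$.*
3. *Every instance with the linear kernel $xx'$ on $\mathbb R$ satisfies this bound.*
4. *Every instance with the kernel $k$ satisfies this bound.*

A worst case over all kernels, designs and sample sizes is thus reduced to a search over $T-1$ numbers. We evaluate it for three choices of variances.

**Theorem 3 (Three choices).** *The upper bounds below hold for every kernel and allow stochastic transitions. The lower bounds hold for the linear kernel and for each smooth stationary kernel. Suprema are over processes, initial pairs, $n$ and queries.*

*(a) **Return variances.** If $\lambda_t=a_tU_t$ for $t\ge1$, then $\mathbb EN^2\le\|w_0\|_{U_0}^2$. Conversely, if this inequality holds for every instance of a profile, then $\lambda_{t,j}=a_t\sum_{s\ge t}v_{s,j}$ for all $t\ge1$ and $j$, for some $a_t>0$.*

*(b) **One noise level per time step.** Let each $\lambda_t$ be any positive constant. Over processes with $U_t\le U_0\equiv1$, as $T\to\infty$,*
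$$(1-o(1))\sqrt{T/2}\le\sup\Gamma\le\sqrt{T/2}+3/2.$$

*(c) **One-step variances.** Let $\lambda_t=v_t$ and $\varrho>1$. Over processes with $1\le v_t\le\varrho$,*
$$\frac1{\varrho T}\sum_{t<T}C_\varrho^t\le\sup\Gamma\le\frac{\varrho}{T}\sum_{t<T}C_\varrho^t.$$

If $v_t$ does not depend on the pair, the three choices agree up to scale and there is no amplification. The loss in (c) is therefore due to heteroscedasticity.

**Corollary 4 (Guarantees for return variances).**

*(a) Algorithm 1 satisfies $\mathbb EN^2\le\|w_0\|_{U_0}^2+\varepsilon(1+\sqrt{2T})\|w_0\|_2^2$. If $\|Q_t\|_\kappa\le B$ for all $t$, then*
$$\mathbb E\big(\mu_0(z)-Q_0(z)\big)^2\le\big(1+\tfrac32B^2\big)\sigma_0^2(z).$$

*(b) Suppose that $Q_t=\phi_t^\top\theta_t$ for finite feature vectors $\phi_t$, that $U_t>0$, and that $H:=\sum_i(\phi_0\phi_0^\top/U_0)(z_{0,i})$ is invertible. Replace each regression in (2) by least squares with weights $1/U_t$. Then $\hat\theta_0$ is unbiased and $\operatorname{Cov}(\hat\theta_0)\preceq H^{-1}$.*

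By (a), an accuracy $\varepsilon$ of order $T^{-1/2}$ suffices for a horizon-free bound. Theorem 3(b) concerns the case $\hat U_t=\varepsilon=1/2$, so the term $\varepsilon\sqrt{2T}$ is sharp for this rule.

In (b), $H^{-1}$ is the covariance of the best linear unbiased regression on the returns. Indicator features give the known tabular comparison, in which the gain from bootstrapping can be large (Cheikhi and Russo, 2023).

## 5 Examples

### 5.1 Two states with multiplicative noise

Let $h:=\sqrt\varrho>1$. A scalar state alternates deterministically between $1$ and $h$. The reward is $r_t=x_t\xi_t$ with independent standard normal $\xi_t$, so $Q_t\equiv0$ and $v_t(x)=x^2$. Half of the $n$ episodes start in each state.

**Proposition 5 (Exponential error).**

*(a) With the linear kernel and $\lambda_t=v_t$,*
$$\mathbb E\mu_0(1)^2=\frac n{(n+1)^2}\sum_{t<T}\Big(\frac n{n+1}\Big)^{2t}C_\varrho^t.$$

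*(b) Fix $\varrho'>\sqrt\varrho$ and $\lambda_+<\infty$. There are $g>1$, $\pi>0$ and $n_0$ such that, for all even $n\ge n_0$ and all $T$, the following holds with probability at least $\pi$. With the linear kernel, all target variances satisfying $\varrho'\lambda_t(1)\le\lambda_t(h)\le\lambda_+$, however they depend on the data, give*
$$\mu_t(1)\ge g^{T-1-t}/\sqrt n\quad\text{for every }t<T.$$

*(c) Fix a smooth stationary kernel and $1<C<C_\varrho$. There is $c>0$ such that, for every large $n$ divisible by four, some time-homogeneous four-state process with $Q_t\equiv0$ and $\lambda_t=v_t\in\{1,\varrho\}$ has $\mathbb E\mu_0(z)^2\ge c\,C^T/n$ at one of its initial states, for all $T$.*

Take $n=300$ and $T=20$, as in the pendulum benchmark of Bloor et al. (2026), and noise standard deviations that differ by a factor of three. Part (a) gives a mean squared error of about $1.2\times10^6$. Monte Carlo regression with the same $\lambda_0$ gives about $0.18$, and return variances at $t\ge1$ give no more than that.

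Part (b) shows that estimating the variances does not help as long as the estimates recover more than half of $\log\varrho$, by a fixed margin. The example is not Bellman complete, so it does not conflict with the theorem of Bloor et al.

### 5.2 Batches that succeed or fail

If the only reward is a final outcome $Y\in\{0,1\}$, then $U_t=Q_t(1-Q_t)$. The cross-entropy loss uses these variances implicitly, so they need not be estimated separately. This loss has been used for bootstrapping by Maystre and Russo (2022) and Ayoub et al. (2024).

**Proposition 6 (Cross-entropy).** *Let $\mathcal Z$ be finite and the episodes independent and identically distributed. Suppose that $Q_t=\operatorname{logistic}(\phi_t^\top\theta_t)$ with $\mathbb E[\phi_t\phi_t^\top]\succ0$. Fit each time step by minimising the cross-entropy to the next fitted value, or to $Y$ at the last step. Then, for fixed $T$, $\sqrt n(\hat\theta_0-\theta_0)$ is asymptotically normal with covariance at most that of logistic regression of $Y$ on $\phi_0$.*

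## 6 Conclusion

The variance that is best for one Bellman regression can be exponentially bad for a chain of them. A weight placed on an episode also affects the later noise of that episode, and the return variance accounts for this. It is the only choice that never adds noise relative to Monte Carlo regression.

This is a worst-case statement, and under completeness the one-step variances can be more efficient. We assume a fixed kernel and do not analyse the leave-one-out estimator of HGPQ itself, whose residuals also absorb misfit. The lower bounds apply to Q-learning, which contains the case of a single input. Extending the upper bounds to maximisation over inputs and to adaptively collected episodes remains open.

## Appendix A. Proofs

### A.1 The error bound

*Proof of Theorem 1.* We show that $\|w_t\|_{W_t}^2$ decreases on average by enough to bound both the noise and the bootstrap bias.

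For $W<2\ell$ and real $x,y$,
$$\Psi(\ell,W)y^2-Wx^2-2\ell x(y-x)=(2\ell-W)\Big(x-\frac{\ell y}{2\ell-W}\Big)^2\ge0.\tag{6}$$
By (3), $K_t(w_{t-1}-w_t)=\Lambda_tw_t$, so
$$\|w_t-w_{t-1}\|^2_{K_t}=w_t^\top\Lambda_t(w_{t-1}-w_t).$$
Apply (6) with $x=w_{t,i}$ and $y=w_{t-1,i}$, and sum over $i$:
$$\|w_t\|_{W_t}^2+\frac2{a_t}\|w_t-w_{t-1}\|_{K_t}^2\le\sum_iw_{t-1,i}^2\,\Psi(\ell_t,W_t)(z_{t,i}).\tag{7}$$

Let $\mathcal F_t$ be generated by the pairs of all episodes up to time step $t$ and their rewards before $t$. Then $w_t$ is $\mathcal F_t$-measurable. By (5), the conditional mean of the right side of (7) given $\mathcal F_{t-1}$ is at most $\|w_{t-1}\|^2_{W_{t-1}}-\|w_{t-1}\|^2_{v_{t-1}}$. By induction all expectations are finite. Summing over $t$ and using $W_{T-1}\ge v_{T-1}$ gives
$$\sum_t\mathbb E\|w_t\|^2_{v_t}+D\le\|w_0\|_{W_0}^2,\qquad D:=\sum_{t\ge1}\frac2{a_t}\mathbb E\|w_t-w_{t-1}\|^2_{K_t}.\tag{8}$$
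Given $\mathcal F_t$, the $\eta_{t,i}$ are independent and centred, with variances $v_t(z_{t,i})$. They are also $\mathcal F_{t+1}$-measurable. The first sum in (8) therefore equals $\mathbb EN^2$, which proves the first claim.

The reproducing property gives $|(w_t-w_{t-1})^\top\mathbf q_t|\le B\|w_t-w_{t-1}\|_{K_t}$. With $A:=\sum_ta_t$, the Cauchy–Schwarz inequality then gives $\mathbb Eb^2\le B^2AD/2$.

Likewise $|b_0|\le Be$, where $e:=\|\kappa(\cdot,z)-\sum_iw_{0,i}\kappa(\cdot,z_{0,i})\|_\kappa$. Expanding the square shows that $e^2+\|w_0\|_{\lambda_0}^2=\sigma_0^2(z)$. By (4) and the triangle inequality in $L^2$, the mean squared error is at most
$$\Big(Be+B\sqrt{AD/2}+\sqrt{\mathbb EN^2}\Big)^2\le\big(B^2+B^2A/2+1\big)\big(e^2+D+\mathbb EN^2\big).$$
By (8) and $\lambda_0\ge W_0$, the last factor is at most $\sigma_0^2(z)$. ∎

### A.2 From the linear kernel to smooth kernels

Take an instance with the linear kernel, $p$ episodes and state vectors $\phi_t\in\mathbb R^p$. Assume that for each $t$ the numbers $|\phi_{t,i}|$ are distinct and nonzero. Let $w_t^{\rm lin}$ be its weights for the query $1$.

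For a smooth stationary kernel $k$ and a large integer $m$, put $\tau:=(2m|k''(0)|)^{-1/2}$. Replace episode $i$ by $m$ episodes through the states $\tau\phi_{t,i}$ and $m$ through the states $-\tau\phi_{t,i}$, all of type $j(i)$. This gives an instance of the same profile with $n=2mp$. Let $S:\mathbb R^p\to\mathbb R^n$ be the isometry that places $\pm x_i/\sqrt{2m}$ on these episodes according to their sign, and let $\tilde w_t:=S^\top w_t$.

**Lemma 7 (Flat limit).** *For $t\ge1$, the vectors $\tilde w_t$ obey (3) with the original variances and with Gram matrices $\tilde K_t$ that tend to $\phi_t\phi_t^\top$ as $m\to\infty$. Also $\mathbb EN^2\ge\sum_t\|\tilde w_t\|^2_{v_t}$. Moreover:*

*(a) For a fixed query $z$ with $k'(z)\ne0$, we have $\tilde w_0\to c\,w_0^{\rm lin}$ with $c\ne0$, and $\|w_0-S\tilde w_0\|_2\to0$.*

*(b) For the query $\tau\phi_{0,1}$, we have $\sqrt{2m}\,\tilde w_0\to\phi_{0,1}w_0^{\rm lin}$.*

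Lemma 7 supplies statement 4 of Theorem 2 and part (c) of Proposition 5.

*Proof.* Since $k$ is even, the range of $S$ is invariant under $K_t$, $\Lambda_t$ and $\operatorname{diag}(v_t)$. These matrices are symmetric, so its orthogonal complement is invariant too. This gives the recursion and the inequality. By Taylor's theorem,
$$(\tilde K_t)_{ij}=(S^\top K_tS)_{ij}=m\big[k(\tau\phi_{t,i}-\tau\phi_{t,j})-k(\tau\phi_{t,i}+\tau\phi_{t,j})\big]\to\phi_{t,i}\phi_{t,j}.$$
Similarly,
$$(S^\top\boldsymbol\kappa_0(z))_i=\sqrt{m/2}\,\big[k(z-\tau\phi_{0,i})-k(z+\tau\phi_{0,i})\big].$$
For $z=\tau\phi_{0,1}$ this equals $(\tilde K_0)_{1i}/\sqrt{2m}$, which proves (b). For fixed $z$ it tends to $c\,\phi_{0,i}$ with $c=-k'(z)|k''(0)|^{-1/2}$, which proves the first limit in (a).

The component of $\boldsymbol\kappa_0(z)$ orthogonal to the range of $S$ has entries $k(z)+O(1/m)$, while $K_0\mathbf 1/n$ has entries $k(0)+O(1/m)$. That component is therefore $\frac{k(z)}{k(0)}K_0\mathbf1/n$ plus a vector of norm $O(m^{-1/2})$. Both $(K_0+\Lambda_0)^{-1}$ and $(K_0+\Lambda_0)^{-1}K_0=I-(K_0+\Lambda_0)^{-1}\Lambda_0$ are bounded uniformly in $m$, and $\|\mathbf1/n\|_2=n^{-1/2}$. This proves the second limit. ∎

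### A.3 The exact worst case

*Proof of Theorem 2.* Statement 1 implies statement 2 by Theorem 1, after appending the type to the pair and letting the kernel ignore it. Statement 2 implies 3 and 4. It remains to show that either 1 holds or both 3 and 4 fail.

For $x=(x_0,\dots,x_{T-1})\in\mathbb R^T$ define
$$G_{0,j}(x):=\sum_tv_{t,j}x_t^2-\Gamma_jx_0^2,\qquad G_{t,j}(x):=2\lambda_{t,j}x_t(x_{t-1}-x_t)\quad(t\ge1).$$
The finite sums of vectors $(G_{t,j}(x))_{t<T}$, over all $j$ and $x$, form a convex cone $\mathcal C\subset\mathbb R^T$.

*Case 1: $\mathcal C$ meets the open positive orthant.* Treat each of the $p$ summands of such a point as an episode. We obtain vectors $\mathbf x_t\in\mathbb R^p$ with
$$\sum_t\|\mathbf x_t\|^2_{v_t}>\sum_i\Gamma_{j(i)}x_{0,i}^2,\qquad g_t:=\mathbf x_t^\top\Lambda_t(\mathbf x_{t-1}-\mathbf x_t)>0\quad(t\ge1).$$
These conditions are open. After a perturbation, the entries of each $\Lambda_t\mathbf x_t$ have distinct nonzero absolute values.

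Let the states be $\phi_0:=\Lambda_0\mathbf x_0$ and $\phi_t:=\Lambda_t\mathbf x_t/\sqrt{g_t}$. Since they are distinct at each time step, $\phi_{t,i}\mapsto\phi_{t+1,i}$ defines deterministic transitions. Let the rewards be independent centred Gaussians with variances $v_{t,j(i)}$.

With the linear kernel, $K_t(\mathbf x_{t-1}-\mathbf x_t)=\Lambda_t\mathbf x_t$, so the $\mathbf x_t$ obey the recursion in (3). For the query $1$, $w_0=\mathbf x_0/(1+\phi_0^\top\Lambda_0^{-1}\phi_0)$. Every $w_t$ is therefore the same positive multiple of $\mathbf x_t$, and statement 3 fails. Since $k''(0)<0$, some $z\in(0,1]$ has $k'(z)\ne0$. By Lemma 7(a) the strict violation persists for large $m$, so statement 4 fails.

*Case 2: $\mathcal C$ misses the open positive orthant.* Separating the two cones gives $\gamma\in[0,\infty)^T\setminus\{0\}$ with $\sum_t\gamma_tG_{t,j}(x)\le0$ for all $j$ and $x$. The choice $x_t=2^{-t}$ makes $G_{t,j}>0$ for every $t\ge1$, so $\gamma_0>0$. Normalise $\gamma_0=1$ and put $\ell_{t,j}:=\gamma_t\lambda_{t,j}$.

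We show by backward induction that $\max_jW_{t,j}>0$ and, for all $j$ and $x$,
$$W_{t,j}x_t^2+\sum_{s<t}v_{s,j}x_s^2+\sum_{s=1}^t2\ell_{s,j}x_s(x_{s-1}-x_s)\le\Gamma_jx_0^2.\tag{9}$$
This holds at $t=T-1$. Suppose that it holds at some $t\ge1$. Setting $x_s=0$ for $s<t$ gives $W_{t,j}\le2\ell_{t,j}$ for all $j$, and hence $\gamma_t>0$. Equality for some $j$ would leave the term $2\ell_{t,j}x_tx_{t-1}$, which is unbounded in $x_t$. So $W_{t,j}<2\ell_{t,j}$. By (6), maximising (9) over $x_t$ gives (9) at $t-1$, and $W_{t-1,j}>0$.

At $t=0$, (9) says that $W_{0,j}\le\Gamma_j$. Statement 1 holds with $a_t=1/\gamma_t$. ∎

### A.4 Return variances

*Proof of Corollary 4.* *Part (a).* Take $a_t=1/T$ and $W_t:=U_t+f_t$. Since $U_t\ge0$, the function $\tilde U_t:=\max\{\hat U_t,\varepsilon\}$ is still within $\varepsilon$ of $U_t$. Hence
$$|\ell_t-W_t|\le\varepsilon,\qquad 2\ell_t-W_t=2\tilde U_t-U_t+f_t\ge f_t.$$
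For $\varepsilon>0$ this gives
$$\Psi(\ell_t,W_t)\le U_t+f_t+\varepsilon^2/f_t\le U_t+f_{t-1},$$
because $\sqrt{2l+2}-\sqrt{2l}\ge1/(1+\sqrt{2l})$ for $l\ge0$. For $\varepsilon=0$ the penalty is zero. By (1) we have a certificate, and $\lambda_0\ge W_0$. Theorem 1 gives both claims.

*Part (b).* The fitted values at time step $t$ are $\Pi_t\mathbf y_t$, where $\Pi_t$ projects onto the span of the feature columns, orthogonally in $\|\cdot\|_{1/U_t}$. The decomposition (4) therefore holds with $w_t=\Pi_t^\top w_{t-1}$. Since $\Pi_t\mathbf q_t=\mathbf q_t$, the bootstrap bias is zero.

The matrix $\Pi_t^\top$ is an orthogonal projection in $\|\cdot\|_{U_t}$, so $\|w_t\|_{U_t}\le\|w_{t-1}\|_{U_t}$. Using this in place of (7) gives $\mathbb EN=0$ and $\mathbb EN^2\le\|w_0\|^2_{U_0}$. For the estimate $c^\top\hat\theta_0$, the initial weights are $w_{0,i}=(\phi_0^\top H^{-1}c/U_0)(z_{0,i})$. They have no smoothing bias and satisfy $\|w_0\|_{U_0}^2=c^\top H^{-1}c$. ∎

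*Proof of Proposition 6.* Put $H_t:=\mathbb E[U_t\phi_t\phi_t^\top]\succ0$, with each function evaluated at the pair of its own time step. The score equations are smooth in the parameters and in the empirical frequencies of the finitely many episodes. At the true values, their Jacobian is block triangular with diagonal blocks $-H_t$. Each loss is strictly convex with probability tending to one, so the implicit function theorem identifies the fits. With $\delta_t:=\hat\theta_t-\theta_t$, it gives
$$H_t\delta_t=\frac1n\sum_i\phi_t(z_{t,i})\eta_{t,i}+\mathbb E[U_{t+1}\phi_t\phi_{t+1}^\top]\delta_{t+1}+o_p(n^{-1/2}),$$
where the middle term is absent at $t=T-1$.

Unrolling this relation shows that $\sqrt n\,c^\top\delta_0$ is asymptotically normal with variance $\sum_t\mathbb E[v_t\omega_t^2]$, where
$$\omega_0=\phi_0^\top H_0^{-1}c,\qquad\omega_t=\phi_t^\top H_t^{-1}\mathbb E[U_t\phi_t\omega_{t-1}].$$
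Thus $\omega_t$ is an orthogonal projection of $\omega_{t-1}$ for the inner product $\mathbb E[U_t\,\cdot\,\cdot]$. By (1),
$$\mathbb E[U_t\omega_t^2]\le\mathbb E[U_t\omega_{t-1}^2]=\mathbb E[(U_{t-1}-v_{t-1})\omega_{t-1}^2].$$
Summing bounds the variance by $\mathbb E[U_0\omega_0^2]=c^\top H_0^{-1}c$. The matrix $H_0$ is the Fisher information of the logistic regression of $Y$ on $\phi_0$. ∎

### A.5 The two-state process

*Proof of Proposition 5.* Write $\mu_t(x)=\theta_tx$ and $n=2m$. Let $\bar\xi_t$ and $\bar\xi_t'$ be the means of the $\xi_{t,i}$ over the episodes in state $1$ and in state $h$. With $R_t:=\lambda_t(h)/\lambda_t(1)$, equation (2) reads
$$\theta_t=\frac{h(R_t+1)\,\theta_{t+1}+R_t\bar\xi_t+h^2\bar\xi_t'}{R_t+h^2+\lambda_t(h)/m}.\tag{10}$$

*Part (a).* Here $R_t=\lambda_t(h)=h^2$, and $(h+1/h)/2=\sqrt{C_\varrho}$. So
$$\theta_t=\frac n{n+1}\Big(\sqrt{C_\varrho}\,\theta_{t+1}+\frac{\bar\xi_t+\bar\xi_t'}2\Big).$$
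The noise terms are independent with variance $1/n$, which gives the formula.

*Part (b).* The coefficient of $\theta_{t+1}$ in (10) increases with $R_t$, and
$$h(\varrho'+1)-(\varrho'+h^2)=(h-1)(\varrho'-h)>0.$$
For all large $m$, that coefficient is therefore at least some $g>1$. The two noise coefficients are nonnegative, and for large $m$ their sum lies in $[1/2,1]$.

Let $L:=1+\sum_{l\ge1}g^{-l/2}$. Consider the event that $\sqrt m\,\bar\xi_t$ and $\sqrt m\,\bar\xi_t'$ are both at least $2L$ at $t=T-1$, and both at least $-g^{l/2}$ at $t=T-1-l$ for $1\le l<T$. These variables are independent standard normals, and the probabilities of failure are summable in $l$. The event therefore has probability at least some $\pi>0$ that depends only on $g$.

On this event, $u_l:=\sqrt m\,g^{-l}\theta_{T-1-l}$ satisfies $u_0\ge L$, and $u_l\ge u_{l-1}-g^{-l/2}$ whenever $u_{l-1}\ge0$. Hence $u_l\ge1$ for every $l$.

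*Part (c).* Apply Lemma 7 to two episodes that alternate between the states $\phi:=R(1,h)^\top$, with variances $\Lambda:=\operatorname{diag}(1,\varrho)$. Index the weights by the current state, and let $J$ swap the two coordinates. Then $\tilde w_t=M_m\tilde w_{t-1}$, where $M_m$ does not depend on $t$ or $T$ and
$$M_m\to M:=\Lambda^{-1}\phi\phi^\top J/(1+2R^2).$$
The matrix $M$ has positive entries. It has the positive eigenvector $u:=\Lambda^{-1}\phi$, with eigenvalue $\sqrt{C_\varrho}\cdot2R^2/(1+2R^2)$. Choose $R$ so that this exceeds $\sqrt C$.

For large $m$, $M_m$ has positive entries and $M_mu\ge\sqrt C\,u$ entrywise. By Lemma 7(b), $\tilde w_0\ge c'u/\sqrt m$ entrywise for some $c'>0$. Hence $\tilde w_{T-1}\ge c'C^{(T-1)/2}u/\sqrt m$, and $\mathbb EN^2\ge\|\tilde w_{T-1}\|_2^2$ gives the claim. ∎

### A.6 The three choices

*Proof of Theorem 3.* *Part (a).* By (1), $W_t=\ell_t=U_t$ is a certificate. For the converse, apply Theorem 2 with $\Gamma_j=\sum_tv_{t,j}$. Its recursion gives
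$$W_{0,j}=\sum_tv_{t,j}+\sum_{t\ge1}\frac{(\ell_{t,j}-W_{t,j})^2}{2\ell_{t,j}-W_{t,j}}.$$
So $W_{0,j}\le\Gamma_j$ forces every penalty to vanish, and then $\ell_{t,j}=W_{t,j}=\sum_{s\ge t}v_{s,j}$.

*Part (b), upper bound.* Use the functions $\ell_t$ and $W_t$ from the proof of Corollary 4(a), with $\hat U_t=\varepsilon=1/2$. Each $\ell_t$ is constant, so $a_t:=\lambda_t/\ell_t$ gives a certificate. It has $W_0\le1+(1+\sqrt{2T})/2$.

*Part (b), lower bound.* Take types $j=0,\dots,T-1$ with $v_{t,j}=\mathbf 1\{t=j\}$, so that $U_t\le U_0=1$. Let $\bar\Gamma$ be the supremum of the amplification for the kernel in question. Theorem 2 gives a recursion with $W_{0,j}\le\bar\Gamma$, in which $\ell_t$ does not depend on $j$. Put
$$c_t:=W_{t,0},\qquad M_t:=\max_jW_{t,j},\qquad s_t:=c_t+M_t.$$
For $t\ge1$, types $0$ and $t$ agree after time step $t$. Hence $W_{t,t}=c_t+1$ and $\Delta:=M_t-c_t\ge1$.

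Write $s:=s_t$ and $p:=4\ell_t-s$. Then $p>\Delta$, because $M_t<2\ell_t$, and
$$s_{t-1}\ge\Psi(\ell_t,c_t)+\Psi(\ell_t,M_t)=\frac{(p+s)^2}{4p}\cdot\frac1{1-\Delta^2/p^2}\ge s+\frac{(p-s)^2}{4p}+\frac s{p^2}.$$
If $p\le s+2$, the last term is at least $s/(s+2)^2$. Otherwise the middle term is at least $1/(s+2)$. In both cases,
$$s_{t-1}\ge s_t+\frac{s_t}{(s_t+2)^2},\qquad s_{T-1}=1.$$
Fix $R\ge1$. The sequence reaches $R$ within $(R+2)^3$ steps, and afterwards its square grows by at least $2R^2/(R+2)^2$ per step. Since $R$ is arbitrary, $s_0^2\ge(2-o(1))T$. Finally, $\bar\Gamma\ge M_0\ge s_0/2$.

*Part (c), upper bound.* Take the constants $W_t:=\varrho\sum_{l<T-t}C_\varrho^l$ and $a_t:=2/\big(W_t(1+1/\varrho)\big)$. Then $\ell_t=W_t(1+\rho)/2$ for a function $\rho$ with values in $[1/\varrho,\varrho]$. So $W_t<2\ell_t$ and
$$\Psi(\ell_t,W_t)=W_t\,\frac{(1+\rho)^2}{4\rho}\le C_\varrho W_t.$$
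Since $W_{t-1}=\varrho+C_\varrho W_t$, this is a certificate. The bound follows from Theorem 1 and $U_0\ge T$.

*Part (c), lower bound.* In Proposition 5(a), $w_{0,i}=1/((n+1)x_{0,i})$ and $U_0\le\varrho T$. Hence $\|w_0\|^2_{U_0}\le\varrho Tn/(n+1)^2$. Letting $n\to\infty$ gives the bound for the linear kernel. The equivalence of statements 3 and 4 of Theorem 2, with $\Gamma_j$ proportional to $\sum_tv_{t,j}$, transfers it to every smooth stationary kernel. ∎
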